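\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[UKenglish]{babel}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\lra}{\leftrightarrow}
\newcommand{\LD}{\mathcal{L}(\Delta)}
\newcommand{\LB}{\mathcal{L}(\Box)}
\newcommand{\Tn}[1]{\mathrm{T}_{#1}}
\newcommand{\Vn}[1]{\mathrm{V}_{#1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\nx}{{\bigcirc}}
\newcommand{\val}{\mathrm{val}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{When is necessity definable from contingency?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the regular modal logics, and in particular the normal ones, in which necessity is definable from contingency. They are the logics that contain an axiom from one of two explicit sequences, and a definition can always be built from a finite part of Kuhn's function. We then show that one fixed formula defines necessity on almost all finite Kripke frames (loops allowed), whereas almost no finite irreflexive frame admits any definition. Definability also governs interpolation: a regular contingency logic has Craig interpolation if and only if it is a notational variant of a regular modal logic with Craig interpolation. For monotone contingency logics, uniform interpolation still forces a monotone necessity to be definable, but we construct a logic showing that Craig interpolation does not.
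\end{abstract}

\section{Introduction}

Noncontingency is defined from necessity by $\Delta\phi=\Box\phi\vee\Box\neg\phi$. Whether one can go back is the oldest question about contingency logic. Montgomery and Routley~\cite{MR66} worked in logics containing T, where $\Box\phi$ is equivalent to $\phi\land\Delta\phi$. Cresswell~\cite{Cresswell88} raised the question for normal logics in general. He showed that a logic in which necessity is definable must be the Verum system or contain D, and he found a further example which does not contain T. Later authors recovered necessity with extra resources: an infinite conjunction~\cite{Zolin01}, a contingent constant~\cite{Pizzi07}, or the hypothesis that some formula is contingent~\cite{FWD14,FWD15}; see also~\cite{Humberstone13}. We know of no earlier axiomatic description of the logics that need none of these.

Our starting point is Fan's axiomatization of monotone and regular contingency logic~\cite{Fan18}. It rests on the axiom
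$$\Delta\text{M}\qquad \Delta p\to\Delta(p\vee q)\vee\Delta(\neg p\vee r)$$
and on Kuhn's function~\cite{Kuhn95}, which treats $\phi$ as necessary when $\Delta(\phi\vee\psi)$ holds for all $\psi$. Fan shows that this function coincides with Humberstone's~\cite{Humberstone95}. The axiom and the function were designed for completeness proofs, but they turn out to control definability as well. We obtain the following results.

\begin{enumerate}
\item Necessity has a definition of depth at most $n+1$ in a regular modal logic if and only if the logic contains one of two axioms $\Tn{n}$ and $\Vn{n}$ (Thm.~\ref{thm.def}). This answers Cresswell's question. Over $\mathbf{K}$, the axioms $\Tn{n}$ give a strictly descending chain of logics which starts at $\mathbf{KT}$ and has intersection $\mathbf{KD}$ (Thm.~\ref{thm.chain}).
\item Almost all finite Kripke frames validate $\Tn{4}$ (Thm.~\ref{thm.random}). So, although almost no frame is reflexive, on almost every finite frame contingency logic has the full expressive power of modal logic, under one fixed translation. If loops are forbidden, necessity is almost never definable.
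\item Read as an implication whose two sides share only $p$, the axiom $\Delta$M has an interpolant in a regular contingency logic exactly when a necessity operator is definable in that logic (Thm.~\ref{thm.interpolant}). Hence every regular contingency logic with Craig interpolation is a modal logic in another notation. Zolin~\cite{Zolin02} proved interpolation for several reflexive contingency logics, where necessity is definable. Our result says that, among regular logics, definability cannot be avoided.
\item For monotone contingency logics, uniform interpolation yields a definable monotone necessity (Thm.~\ref{thm.uniform}), and Craig interpolation does not (Thm.~\ref{thm.counter}). The same counterexample shows that the first result cannot be extended to all monotone logics.
\end{enumerate}

Section~\ref{sec.prelim} fixes notation. Section~\ref{sec.logics} gives the criterion for definability, and Section~\ref{sec.frames} applies it to random frames. Sections~\ref{sec.withC} and~\ref{sec.withoutC} treat interpolation with and without the conjunction axiom $\Delta$C. Section~\ref{sec.concl} collects the results and some open questions.

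\section{Preliminaries}\label{sec.prelim}

The languages $\LB$ and $\LD$ are built from denumerably many variables and $\top,\bot$ by the Boolean connectives and, respectively, $\Box$ or $\Delta$. We put $\nabla=\neg\Delta$, and regard $\LD$ as part of $\LB$ by reading $\Delta\phi$ as $\Box\phi\vee\Box\neg\phi$. The \emph{depth} of a formula is its modal depth. The notation $\delta(p)$ always refers to a formula of $\LD$ with no variable other than $p$.

A \emph{monotone modal logic} is a subset of $\LB$ that contains the tautologies and is closed under modus ponens, substitution, and the rule from $\phi\to\psi$ to $\Box\phi\to\Box\psi$. It is \emph{regular} if it contains $\Box p\land\Box q\to\Box(p\land q)$, and \emph{normal} if it also contains $\Box\top$.

On the contingency side we use the principles of~\cite{Fan18}.
\[
\begin{array}{ll}
\Delta\text{Equ}&\Delta p\lra\Delta\neg p\\
\Delta\text{M}&\Delta p\to\Delta(p\vee q)\vee\Delta(\neg p\vee r)\\
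\Delta\text{C}&\Delta p\land\Delta q\to\Delta(p\land q)\\
\Delta\text{N}&\Delta\top\\
\text{RE}\Delta&\text{from }\phi\lra\psi\text{ infer }\Delta\phi\lra\Delta\psi
\end{array}
\]
A \emph{monotone contingency logic} is a subset of $\LD$ that contains the tautologies, $\Delta$Equ and $\Delta$M, and is closed under modus ponens, substitution and RE$\Delta$. It is \emph{regular} if it contains $\Delta$C, and \emph{normal} if it also contains $\Delta$N. The least logics of these three kinds are $\mathbf{M}^\Delta$, $\mathbf{R}^\Delta$ and $\mathbf{K}^\Delta$. If $L$ is a monotone, regular or normal modal logic, then its \emph{fragment} $L^\Delta=L\cap\LD$ is a contingency logic of the same kind. We never assume that a given contingency logic is a fragment.

\begin{definition}
A formula $\delta(p)$ \emph{defines necessity} in a modal logic $L$ if $\Box p\lra\delta(p)\in L$. It defines necessity on a frame if it does so in the logic of that frame.
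\end{definition}

Nothing would change if $\delta$ were allowed further variables, since $\top$ can be substituted for them.

For a maximal consistent set $x$ of a monotone contingency logic $\Lambda$, Kuhn's function is
$$\lambda(x)=\{\phi\mid\Delta(\phi\vee\psi)\in x\text{ for all }\psi\}.$$

\begin{lemma}[\cite{Kuhn95,Fan18}]\label{lem.kuhn}
The set $\lambda(x)$ is closed under provable implication, and $\Delta\phi\in x$ iff $\phi\in\lambda(x)$ or $\neg\phi\in\lambda(x)$. If $\Lambda$ is regular, then $\lambda(x)$ is closed under conjunction.
\end{lemma}

\begin{proof}
If $\vdash\phi\to\chi$, then $\chi\vee\psi$ is equivalent to $\phi\vee(\chi\vee\psi)$, which gives the first claim. In the second, use $\Delta$M from left to right, and $\psi=\bot$ with $\Delta$Equ from right to left. The third follows from $\Delta$C by distributivity.
\end{proof}

In a Kripke frame $(S,R)$, a state $x$ \emph{sees} $y$ if $xRy$, and it sees a set if it sees some member of it. We write $R(x)$ for the set of successors of $x$. We also apply $\Delta$ and $\nabla$ to sets, so $\nabla Y$ consists of the states that see both $Y$ and $S\setminus Y$.

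\section{Logics defining necessity}\label{sec.logics}

Up to equivalence by tautologies and RE$\Delta$, there are finitely many formulas $\theta(p)$ of depth at most $n$. Let $\Theta_n$ be a set of representatives, and put
$$\kappa_n(p)=\bigwedge_{\theta\in\Theta_n}\Delta(p\vee\theta),\qquad\qquad\rho_n(p)=\bigwedge_{\theta\in\Theta_n}\Delta\theta.$$
The first is a finite part of Kuhn's function. The second says that nothing built from $p$ within depth $n$ is contingent. Two facts are immediate in every monotone modal or contingency logic.
\begin{itemize}
\item[(F1)] $\rho_n(p)$ implies each of $\kappa_n(p)$, $\rho_n(\neg p)$, $\rho_n(\top)$, $\Delta p$ and $\Delta\top$.
\item[(F2)] For every $\delta(p)$ of depth at most $n+1$ there is $f(p)\in\{p,\neg p,\top,\bot\}$ such that $\vdash\rho_n(p)\to(\delta(p)\lra f(p))$.
\end{itemize}
For (F2), replace the outermost subformulas $\Delta\theta$ of $\delta$ by $\top$. This is a finite form of the familiar observation that $\LD$ becomes truth-functional at a state where nothing is contingent; cf.~\cite{Cresswell88,Humberstone95,Zolin99}.

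Our two sequences of axioms are
\[
\begin{array}{ll}
\Tn{n}&\rho_n(p)\land\Box p\to p,\\
\Vn{n}&\rho_n(p)\to\Box p.
\end{array}
\]
Note that $\Tn{0}$ is equivalent to T, and that each axiom implies the next one in its sequence. The following lemma is a form of the almost definability schema of~\cite{FWD14}.

\begin{lemma}\label{lem.almost}
Every regular modal logic contains $\neg\rho_n(p)\to(\Box p\lra\kappa_n(p))$.
\end{lemma}

\begin{proof}
Monotonicity gives $\Box p\to\kappa_n(p)$. Now assume $\kappa_n(p)\land\neg\Box p$. Taking $\theta=\bot$ we get $\Delta p$, and so $\Box\neg p$. Let $\theta\in\Theta_n$. If $\Box(p\vee\theta)$, then $\Box\theta$ by regularity. Otherwise $\Box\neg(p\vee\theta)$, and then $\Box\neg\theta$. Hence $\rho_n(p)$.
\end{proof}

\begin{theorem}\label{thm.def}
For a regular modal logic $L$ and $n\geq0$, the following are equivalent.
\begin{enumerate}
\item[(1)] Some formula of depth at most $n+1$ defines necessity in $L$.
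\item[(2)] $L$ contains $\Tn{n}$ or $\Vn{n}$.
\item[(3)] One of $\kappa_n(p)\land(\rho_n(p)\to p)$ and $\kappa_n(p)$ defines necessity in $L$.
\end{enumerate}
The first formula in (3) works under $\Tn{n}$, and the second under $\Vn{n}$.
\end{theorem}

\begin{proof}
$(1)\Longrightarrow(2)$: by (F2), $\vdash\rho_n(p)\to(\Box p\lra f(p))$ for some $f$. If $f=p$ we have $\Tn{n}$, and if $f=\top$ we have $\Vn{n}$. In the other two cases, substituting $\top$ for $p$ gives $\vdash\rho_n(\top)\to\neg\Box\top$. But $\rho_n(p)$ implies $\rho_n(\top)$ and $\Delta\top$, and the latter implies $\Box\top$ by monotonicity. So $\vdash\neg\rho_n(p)$, and $L$ contains both axioms.

$(2)\Longrightarrow(3)$: by Lemma~\ref{lem.almost}, both formulas are equivalent to $\Box p$ under $\neg\rho_n(p)$. So assume $\rho_n(p)$, which makes $\kappa_n(p)$ true. With $\Vn{n}$, $\Box p$ is true as well. With $\Tn{n}$, (F1) gives $\Box p\to p$, $\Box\neg p\to\neg p$ and $\Delta p$, whence $\Box p\lra p$.

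$(3)\Longrightarrow(1)$: both formulas have depth at most $n+1$.
\end{proof}

In $\mathbf{K}$, every variable-free formula of $\LD$ is equivalent to $\top$ or $\bot$, so $\rho_n(\bot)$ is a theorem. Thus over $\mathbf{K}$, $\Vn{n}$ is equivalent to $\Box\bot$, and $\Tn{n}$ implies $\neg\Box\bot$. Cresswell's necessary condition therefore sharpens to the following.

\begin{corollary}\label{cor.normal}
Necessity is definable in a normal modal logic iff the logic contains $\Box\bot$ or some $\Tn{n}$.
\end{corollary}

To see that the whole sequence is needed, we use a simple property of finite Kripke models. Fix a set of variables, and write $u\sim v$ if $u$ and $v$ satisfy the same $\LD$-formulas in these variables. Call a state \emph{settled} if all its successors are equivalent.

\begin{lemma}\label{lem.settled}
In a finite Kripke model, if $u\sim v$, then either both are settled, or neither is and they see the same $\sim$-classes.
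\end{lemma}

\begin{proof}
Every class $Y$ is definable, and hence so is $\nabla Y$. A state is settled iff it lies in no such $\nabla Y$. An unsettled state sees $Y$ iff it lies in $\nabla Y$.
\end{proof}

\begin{theorem}\label{thm.chain}
The normal logics $\mathbf{K}+\Tn{n}$ form a strictly descending chain, and their intersection is $\mathbf{KD}$.
\end{theorem}

\begin{proof}
Let $n\geq1$. Take states $x,z,y_1,\dots,y_n$ and put $y_{n+1}=x$. Let $R(x)=\{y_1,z\}$, $R(z)=\{z\}$, and $R(y_i)=\{y_i,y_{i+1}\}$ for $i\leq n$. Only $x$ is irreflexive. Suppose $\Box p\land\neg p$ holds there, and let $i$ be least such that $p$ fails at $y_{i+1}$. Applying $\phi\mapsto\phi\land\Delta\phi$ to $p$ exactly $i$ times gives a formula of depth $i\leq n$ which is true at $z$ and false at $y_1$. So $\rho_n(p)$ fails at $x$, and $\Tn{n}$ is valid. On the other hand, make $p$ false at $x$ only. By induction, $z$ and $y_j$ agree on all $\theta(p)$ of depth at most $n-j$. Taking $j=1$ shows that $\Tn{n-1}$ fails at $x$.

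We have seen that each $\mathbf{K}+\Tn{n}$ contains $\mathbf{KD}$. Conversely, let $\phi$ be $\mathbf{KD}$-consistent and of depth at most $d$, where $d\geq1$. By unravelling and duplicating subtrees, $\phi$ holds at the root of a finite tree whose leaves $a_0,\dots,a_{m-1}$ all lie on level $d$, and whose inner nodes have at least two children. Add a state $a_m$ that sees every state, and for $i<m$ let $R(a_i)=\{a_0,\dots,a_{i+1}\}$. The root still satisfies $\phi$. We show that this frame validates some $\Tn{n}$.

Take any valuation of $p$. We claim that if some state is settled, then all states are equivalent. If $a_i$ is settled and $i<m$, then $a_i\sim a_{i+1}$, so $a_{i+1}$ is settled. Thus if any $a_i$ is settled, so is $a_m$, and the claim holds.

Suppose then that no $a_i$ is settled, but an inner node $x$ is. Two children of $x$ are distinct equivalent nodes on the same level. Choose such a pair $u,v$ on the deepest possible level. If $u,v$ were inner nodes, Lemma~\ref{lem.settled} would give a deeper pair, namely two children of $u$, or a child of $u$ and a child of $v$. So $a_i\sim a_j$ for some $i<j\leq m$. Choose these with $j$ maximal. If $j<m$, then $a_{j+1}$ is equivalent to one of $a_0,\dots,a_{i+1}$, against maximality. So $j=m$. As $a_m$ sees $x$, the settled state $x$ is equivalent to one of $a_0,\dots,a_{i+1}$, a contradiction.

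Now let $n$ be the number of states. The partitions induced by $\Theta_0,\Theta_1,\dots$ have stabilized by stage $n$, so a state satisfying $\rho_n(p)$ is settled. If there is such a state, $p$ is constant by the claim, and $\Box p\to p$ holds because the frame is serial.
\end{proof}

So there is no bound on the depth of the definitions, and no principle beyond $\mathbf{KD}$ is shared by all the normal extensions of $\mathbf{KD}$ that define necessity.

\section{Frames defining necessity}\label{sec.frames}

The frames above were built for the purpose. We now show that definability is in fact typical. A property holds of \emph{almost all} finite frames if the proportion of relations on $\{1,\dots,N\}$ that have it tends to $1$. For irreflexive frames the phrase is understood in the same way.

A set $K$ is \emph{independent} if no member of $K$ sees $K$; in particular, its members have no loops. An independent set $K$ is a \emph{kernel} if every state outside $K$ sees $K$. It is a \emph{semikernel} if every successor of a member of $K$ sees $K$. Kernel properties entered the modal logic of random frames in~\cite{GK03,LeBars02}, where Le Bars proved that one such property almost surely fails. Item (4) below is an estimate of the same kind.

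\begin{lemma}\label{lem.random}
Put $\ell=\log_2N$. Almost all finite frames have the following properties.
\begin{enumerate}
\item[(1)] Any states $u,v$ have a common successor, and some successor of $u$ sees $v$.
\item[(2)] Every independent set has at most $1.2\ell$ elements.
\item[(3)] If all successors of some state see $Y$, then $|Y|>0.6\ell$.
\item[(4)] There is no nonempty semikernel.
\end{enumerate}
\end{lemma}

\begin{proof}
Put each ordered pair into $R$ independently with probability $1/2$. Then (1) fails with probability at most $2N^2(3/4)^{N-2}$. Item (2) fails with probability at most $N^k2^{-k^2}$, where $k=\lfloor1.2\ell\rfloor+1$. For (3), fix $x$ and $Y$ with $|Y|\leq0.6\ell$. Each $z\neq x$ is, independently, a successor of $x$ that does not see $Y$ with probability at least $N^{-0.6}/2$. So (3) fails with probability at most
$$N(N+1)^{0.6\ell}\exp(-(N-1)N^{-0.6}/2).$$
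All three bounds tend to $0$.

By (3), it remains to exclude semikernels of size $k>0.6\ell$. A set $K$ of size $k$ is independent with probability $2^{-k^2}$. A state outside $K$ is seen from $K$ without seeing $K$ with probability $2^{-k}-4^{-k}$. These events are independent. Put $\nu=N2^{-k}$ and $t_k=\nu/k$. Since $k2^{-k}+N4^{-k}\leq2$ and $k!\geq\sqrt{k}\,(k/e)^k$, the expected number of semikernels of size $k$ is
$$\binom{N}{k}2^{-k^2}(1-2^{-k}+4^{-k})^{N-k}\ \leq\ \frac{\nu^k}{k!}\,e^{2-\nu}\ \leq\ \frac{e^2}{\sqrt{k}}\bigl(t_ke^{1-t_k}\bigr)^k.$$
We have $te^{1-t}\leq1$ for all $t>0$, and outside the interval $(1/\sqrt2,\sqrt2)$ we have $te^{1-t}\leq\eta$ for a constant $\eta<1$. As $t_{k+1}<t_k/2$, at most one $t_k$ lies in that interval. The sum of the expectations is therefore at most
$$e^2\Bigl((0.6\ell)^{-1/2}+\sum_{k>0.6\ell}\eta^k\Bigr),$$
which tends to $0$.
\end{proof}

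\begin{theorem}\label{thm.random}
Almost all finite frames validate $\Tn{4}$, so the formula $\kappa_4(p)\land(\rho_4(p)\to p)$ defines necessity on almost all finite frames. On almost all finite irreflexive frames, no formula defines necessity.
\end{theorem}

\begin{proof}
Take a frame with properties (1)--(4), and suppose that $\rho_4(p)\land\Box p\land\neg p$ holds at $x$. Let $P$ be the truth set of $p$. Every state shares a successor with $x$, and so sees $P$. Hence for $Y\subseteq S\setminus P$, the set $\Delta Y$ consists of the states that do not see $Y$. If $Y$ is also nonempty, then every state has a successor that sees $Y$, and so
$$\Delta\Delta Y=\{y\mid\text{every successor of }y\text{ sees }Y\}.$$
Put $A=\Delta P\setminus P$ and $B=A\cap\Delta\Delta A$. Then $A=\{y\notin P\mid R(y)\subseteq P\}$, so $A$ is independent and contains $x$. The sets $A$, $B$ and $A\setminus B$ are defined by formulas of depth at most $3$. By $\rho_4(p)$, we have $x\in\Delta\Delta Y$ for each of these three sets $Y$. In particular $x\in B$. By (4), $A\setminus B$ is nonempty too. So every successor of $x$ sees both $B$ and $A\setminus B$. Now (3) gives $|A|>1.2\ell$, contrary to (2). Thus $\Tn{4}$ is valid, and Thm.~\ref{thm.def} applies.

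For the second part we use the theorem of Fernandez de la Vega~\cite{Vega90} and Tomescu~\cite{Tomescu90} that almost all finite irreflexive frames have a kernel. Almost all of them also satisfy (1), by the same estimate as before. In such a frame let $K$ be a kernel, $x\in K$ and $P=S\setminus K$. As above, $\Delta P=\Delta K$ is the set of states that do not see $K$, which is $K$. So only $\emptyset,K,P,S$ are definable from $P$, and all four are noncontingent at $x$. Hence every $\Tn{n}$ fails at $x$ when $p$ denotes $P$, and every $\Vn{n}$ fails there when $p$ denotes $K$.
\end{proof}

\section{Interpolation with $\Delta$C}\label{sec.withC}

So far a modal logic was given. We now start from a contingency logic and ask whether it contains a necessity operator of its own.

\begin{definition}
A \emph{necessity} for a monotone contingency logic $\Lambda$ is a formula $\delta(p)$ such that $\Lambda$ contains
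$$\delta(p\land q)\to\delta(p)\qquad\text{and}\qquad\Delta p\lra\delta(p)\vee\delta(\neg p).$$
\end{definition}

An \emph{interpolant} for a theorem $\phi\to\psi$ is a formula $\chi$ in the variables common to $\phi$ and $\psi$ such that $\phi\to\chi$ and $\chi\to\psi$ are theorems. A logic has \emph{Craig interpolation} if all its provable implications have interpolants.

\begin{lemma}\label{lem.variant}
A formula $\delta$ is a necessity for $\Lambda$ iff $\Lambda=L^\Delta$ for a monotone modal logic $L$ in which $\delta$ defines necessity. In that case $L$ is determined by $\Lambda$ and $\delta$, and $L$ has Craig interpolation iff $\Lambda$ does.
\end{lemma}

\begin{proof}
Let $\phi^\delta$ result from $\phi\in\LB$ by replacing $\Box$ with $\delta$ throughout. If $\delta$ is a necessity, then $L=\{\phi\mid\phi^\delta\in\Lambda\}$ is a monotone modal logic. By induction, $\phi^\delta\lra\phi\in\Lambda$ for $\phi\in\LD$. Hence $L^\Delta=\Lambda$ and $\Box p\lra\delta(p)\in L$. The converse is clear. Finally, any such $L$ contains $\phi\lra\phi^\delta$ for all $\phi$, and $\phi^\delta$ has no new variables. This gives the remaining claims.
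\end{proof}

In this situation we call $\Lambda$ a \emph{notational variant} of $L$. The link with interpolation appears when $\Delta$M is written as
\begin{equation}\label{eq.M}
\Delta p\land\nabla(\neg p\vee r)\ \to\ \Delta(p\vee q).
\end{equation}
In a monotone modal logic, $\Box p$ is an interpolant for~\eqref{eq.M}. With $\Delta$C, any interpolant can be turned into a necessity.

\begin{theorem}\label{thm.interpolant}
For a regular contingency logic $\Lambda$, the following are equivalent.
\begin{enumerate}
\item[(a)] The implication~\eqref{eq.M} has an interpolant in $\Lambda$.
\item[(b)] $\Lambda$ has a necessity.
\item[(c)] $\Lambda=L^\Delta$ for a regular modal logic $L$ containing some $\Tn{n}$ or $\Vn{n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(c)\Longrightarrow(b)$ follows from Thm.~\ref{thm.def}. For $(b)\Longrightarrow(a)$, a necessity is itself an interpolant, by Lemma~\ref{lem.variant} and the remark above.

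$(a)\Longrightarrow(c)$: let $\iota(p)$ be an interpolant, of depth at most $n+1$. Call a maximal consistent set \emph{trivial} if it contains every $\Delta\psi$. We first show that for nontrivial $x$,
\begin{equation}\label{eq.iota}
\iota(\phi)\in x\iff\phi\in\lambda(x).
\end{equation}
From left to right, use $\vdash\iota(\phi)\to\Delta(\phi\vee\psi)$. Conversely, let $\phi\in\lambda(x)$, so that $\Delta\phi\in x$. If also $\neg\phi\in\lambda(x)$, then $\bot\in\lambda(x)$ by Lemma~\ref{lem.kuhn}, and $x$ is trivial. So $\nabla(\neg\phi\vee\chi)\in x$ for some $\chi$, and therefore $\iota(\phi)\in x$.

Choose $f$ for $\iota$ as in (F2). If $f$ is $p$ or $\top$, put $\delta=\iota$. Otherwise put $\delta=\iota\vee\rho_n$. In the latter case no nontrivial $x$ contains a formula $\rho_n(\phi)$. For such an $x$ would contain $\Delta\top$, and hence $\iota(\top)$ by~\eqref{eq.iota}; but it would also contain $\rho_n(\top)$, and hence $\neg\iota(\top)$.

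Now consider $N_x=\{\phi\mid\delta(\phi)\in x\}$. For nontrivial $x$ it is $\lambda(x)$. For trivial $x$ it is $x$ when $f=p$, and $\LD$ otherwise. In every case, $N_x$ is closed under provable implication and conjunction, and $\Delta\phi\in x$ iff $\phi\in N_x$ or $\neg\phi\in N_x$. So $\delta$ is a necessity, and the logic $L$ of Lemma~\ref{lem.variant} is regular. By Thm.~\ref{thm.def}, $L$ contains $\Tn{n}$ or $\Vn{n}$.
\end{proof}

\begin{corollary}\label{cor.craig}
A regular contingency logic has Craig interpolation iff it is a notational variant of a regular modal logic with Craig interpolation. Moreover, $L\mapsto L^\Delta$ is a bijection from the normal modal logics that have Craig interpolation and contain some $\Tn{n}$ onto the normal contingency logics with Craig interpolation.
\end{corollary}

\begin{proof}
The first claim follows from Thms.~\ref{thm.def} and~\ref{thm.interpolant} and Lemma~\ref{lem.variant}. If $L$ is regular and $L^\Delta$ is normal, then $L$ is normal. The only consistent normal logic containing $\Box\bot$ has the same fragment as $\mathbf{K}+(\Box p\lra p)$, which contains $\Tn{0}$. So the map is onto, by Cor.~\ref{cor.normal}. Any two logics in its domain contain a common $\Tn{n}$ and thus share a definition of necessity. So it is injective, by Lemma~\ref{lem.variant}.
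\end{proof}

The next consequence covers the fragments of all normal extensions of $\mathbf{K4}$.

\begin{corollary}
The normal contingency logics that contain $\Delta p\to\Delta\Delta p$ and have Craig interpolation are exactly the fragments of the normal extensions of $\mathbf{S4}$ with Craig interpolation. There are only finitely many of them.
\end{corollary}

\begin{proof}
Let $L$ be normal and contain $\Tn{n}$ and $\Delta p\to\Delta\Delta p$. By induction on $\theta(p)$ we get $\vdash\Delta p\to\Delta\theta$. So $\vdash\Box p\to\rho_n(p)$, and $L$ contains T. Then $\Box p$ implies $\Delta p\land\Delta\Delta p$, hence $\Box\Delta p$, hence $\Box(p\land\Delta p)$, which is equivalent to $\Box\Box p$. Conversely, $\mathbf{S4}$ contains $\Tn{0}$ and $\Delta p\to\Delta\Delta p$. Now apply Cor.~\ref{cor.craig}. Maksimova~\cite{Maksimova79} proved that only finitely many normal extensions of $\mathbf{S4}$ have Craig interpolation.
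\end{proof}

In general, however, T cannot replace the sequence $\Tn{n}$ in Cor.~\ref{cor.craig}.

\begin{proposition}
The contingency logic of the frame on $\mathbb{Z}/5\mathbb{Z}$ with $R(i)=\{i+1,i+2\}$ has Craig interpolation, but is not the fragment of any normal logic containing T.
\end{proposition}

\begin{proof}
The $\mathbf{KT}$-theorem $p\land\Delta p\land\Delta(p\to q)\to\Delta q$ fails at $0$ when $p,q$ denote $\{0\},\{1\}$.

For interpolation, note that $\{0,1\}\cap\nabla\{0,1\}=\{0\}$, $\Delta\{0,2\}=\{2\}$ and $\nabla\{0\}=\{3,4\}$. Using rotations and complements, we see that any nonempty proper subset defines a singleton, and that $\{i\}$ defines $\{i+3\}$. So any nonempty proper subset defines all sets.

We claim that if two pointed models on this frame agree on the $\LD$-formulas in a finite set $Q$ of variables, then they are isomorphic as far as $Q$ is concerned. If no such formula is contingent at the two points, then all variables in $Q$ are constant in both models, and a rotation will do. Otherwise all sets are definable in both. Then, in their disjoint union, no state is settled and $\sim$ relates each state to at most one state of the other model. By Lemma~\ref{lem.settled} it is a bisimulation. As every state is reachable from every other, it is an isomorphism.

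Now let $\phi\to\psi$ be valid, with common variables $Q$. There are finitely many pointed $Q$-models on the frame. By the claim, some formula in $Q$ holds in exactly those that can be expanded to satisfy $\phi$. This formula is an interpolant.
\end{proof}

\section{Interpolation without $\Delta$C}\label{sec.withoutC}

Without $\Delta$C the proof of~\eqref{eq.iota} breaks down, since $\phi$ and $\neg\phi$ may both belong to $\lambda(x)$ for a nontrivial $x$. A stronger form of interpolation still suffices. A logic has \emph{uniform interpolation} if for each formula $\phi$ and variable $q$ there is a formula $\forall q\phi$, in the variables of $\phi$ other than $q$, such that $\vdash\chi\to\phi$ iff $\vdash\chi\to\forall q\phi$ whenever $q$ does not occur in $\chi$.

\begin{theorem}\label{thm.uniform}
Every monotone contingency logic with uniform interpolation has a necessity, namely $\delta(p)=\forall q\,\Delta(p\vee q)$.
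\end{theorem}

\begin{proof}
We have $\vdash\delta(p)\to\Delta(p\vee q)$. By substitution and RE$\Delta$, $\vdash\delta(p\land r)\to\Delta(p\vee q)$, so $\vdash\delta(p\land r)\to\delta(p)$. Substituting $\bot$ for $q$ shows that each of $\delta(p)$ and $\delta(\neg p)$ implies $\Delta p$. By~\eqref{eq.M}, $\vdash\Delta p\land\nabla(\neg p\vee r)\to\delta(p)$. Substituting $\neg p$ for $p$ and $q$ for $r$ gives $\vdash\Delta p\land\neg\delta(\neg p)\to\Delta(p\vee q)$. Hence $\vdash\Delta p\land\neg\delta(\neg p)\to\delta(p)$.
\end{proof}

\begin{theorem}\label{thm.counter}
There is a monotone contingency logic that has Craig interpolation but no necessity.
\end{theorem}

The proof occupies the rest of this section. We assign to each proposition a cut in a dense scale. Between the extreme values, weakening the proposition may move the cut past at most one point. A necessity will have to be true near one end of the scale and false near the other, while monotonicity prevents it from switching off at any single point. Since a formula inspects only finitely many points, this is impossible. The order on cuts is adapted from Stralka's ordered Cantor space~\cite{Stralka80}.

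Let $J=\{-1\}\cup(\mathbb{Q}\cap[0,1])\cup\{2\}$, and let $\C$ be the set of downward closed subsets of $J$. We write $J_{<r}$ and $J_{\leq r}$ for the two cuts at $r$. Put
$$s\preceq t\iff s\subseteq t\text{ and }(s=\emptyset\text{ or }t=J\text{ or }|t\setminus s|\leq1).$$

\begin{lemma}\label{lem.lattice}
$(\C,\preceq)$ is a complete lattice.
\end{lemma}

\begin{proof}
By density of the rationals, there are no $\emptyset\neq s\subsetneq t\subsetneq t'\neq J$ with $|t\setminus s|=|t'\setminus t|=1$. So $\preceq$ is transitive and its chains have at most four elements. Every chain therefore has a supremum. If $s,s'$ are incomparable, their only upper bound is $J$: any other upper bound $t$ would give $s=t\setminus\{\max t\}=s'$. So every subset that is not a chain has supremum $J$.
\end{proof}

Fix a bijection $r\mapsto n_r$ from $J$ to $\mathbb{Z}$.

\begin{definition}
Let $\W$ be the variety of Boolean algebras with a constant $c$, a Boolean automorphism $\nx$ with inverse $\nx^{-1}$, and a monotone unary operation $g$, satisfying the following for all $n\geq1$ and all $r<r'$ in $J$. Here $G_ra=\nx^{n_r}ga$.
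\begin{gather*}
c\land\nx^nc=0,\qquad\qquad c\land G_{r'}a\leq G_ra,\\
c\land G_{-1}(a\land b)\land G_{r'}a\ \leq\ G_r(a\land b)\vee G_2a.
\end{gather*}
\end{definition}

The last two laws say exactly that, for each ultrafilter $u$ containing $c$,
$$\val_u(a)=\{r\in J\mid G_ra\in u\}$$
defines a monotone map into $(\C,\preceq)$. In a powerset algebra it is enough to check this at the points of $c$.

\begin{lemma}\label{lem.W}
If $\phi\leq\psi$ holds in $\W$, then $\phi\leq\chi\leq\psi$ holds in $\W$ for some term $\chi$ in the common variables.
\end{lemma}

\begin{proof}
We use the standard amalgamation on pairs of ultrafilters; cf.~\cite{Maksimova79,HK04}. Let $F_1,F_2$ be the free $\W$-algebras on the variables of $\phi$ and of $\psi$. The free algebra $F_0$ on the common variables is a subalgebra of both. Let $X$ consist of the pairs $(u_1,u_2)$ of ultrafilters of $F_1,F_2$ that agree on $F_0$. For $a\in F_i$ put $\widehat a=\{(u_1,u_2)\in X\mid a\in u_i\}$. For $a\in F_i$ and $b\in F_{3-i}$ we have
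\begin{equation}\label{eq.sep}
\widehat a\subseteq\widehat b\ \Longrightarrow\ a\leq d\leq b\text{ for some }d\in F_0.
\end{equation}
Indeed, if there is no such $d$, some ultrafilter of $F_0$ contains every $d\geq a$ and no $d\leq b$. It extends to an ultrafilter of $F_i$ containing $a$ and to one of $F_{3-i}$ omitting $b$. Taking $b=0$ in~\eqref{eq.sep} shows that both maps $a\mapsto\widehat a$ are Boolean embeddings.

We make $\mathcal{P}(X)$ a $\W$-algebra so that both maps are homomorphisms. Then $\widehat\phi\subseteq\widehat\psi$, and~\eqref{eq.sep} finishes the proof.

Interpret $c$ as $\widehat c$. Let $\sigma$ be the permutation of $X$ that sends each component $u$ to $\{a\mid\nx a\in u\}$, and put $\nx Y=\sigma^{-1}[Y]$. Both embeddings preserve $\nx$. Since $c\land\nx^nc=0$, the points $\sigma^nx$ are distinct for distinct pairs $(x,n)\in\widehat c\times\mathbb{Z}$.

Let $a,b$ range over $F_1\cup F_2$. For $x\in\widehat c$, let $\val_x(a)$ be computed at the appropriate component of $x$. By~\eqref{eq.sep} and the injectivity of the two maps, $\widehat a\subseteq\widehat b$ implies $\val_x(a)\preceq\val_x(b)$ and $\widehat{ga}\subseteq\widehat{gb}$. By Lemma~\ref{lem.lattice} we may put
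$$v_x(Y)=\sup\nolimits_{\preceq}\{\val_x(a)\mid\widehat a\subseteq Y\}.$$
This is a monotone map with $v_x(\widehat a)=\val_x(a)$. For $x\in\widehat c$ and $r\in J$, let $\sigma^{n_r}x\in gY$ iff $r\in v_x(Y)$. For any other point $y$, let $y\in gY$ iff $y\in\widehat{ga}$ for some $a$ with $\widehat a\subseteq Y$. Then $g$ is monotone and $g\widehat a=\widehat{ga}$. The map $\val$ of the resulting algebra at $x\in\widehat c$ is $v_x$, so the algebra is in $\W$.
\end{proof}

Call an operation $f$ \emph{convex} if $a\leq b\leq d$ implies $fa\land fd\leq fb$. Monotone operations are convex. So is the term
$$\gamma a=c\land\bigl((G_{-1}a\land\neg G_0a)\vee(G_1a\land\neg G_2a)\bigr),$$
because $\gamma a\in u$ says that $c\in u$ and that $\val_u(a)$ is one of the $\preceq$-incomparable cuts $J_{<0}$ and $J_{\leq1}$.

We next pack all these operations into one contingency operator, in the spirit of the simulations of several modalities by one~\cite{KW99}. Let $f_1,\dots,f_6$ be, in this order, the identity, $\nx$, $\nx^{-1}$, $g$, the constant map with value $c$, and $\gamma$. For $A\in\W$ and $a=(a_0,\dots,a_7)\in A^8$, put
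$$m_j(a)=a_0\land a_j\land\bigwedge_{1\leq i\leq6,\ i\neq j}\neg a_i\qquad(1\leq j\leq6).$$
With $\oplus$ for symmetric difference, define $\nabla$ on the Boolean algebra $A^8$ by
\begin{align*}
(\nabla a)_0&=1,\\
(\nabla a)_1&=\bigvee_{j=1}^6\Bigl(\bigl(m_j(a)\land f_j(a_7)\bigr)\vee\bigl(m_j(\neg a)\land f_j(\neg a_7)\bigr)\Bigr),\\
(\nabla a)_2&=a_1\oplus a_0,\\
(\nabla a)_i&=a_1\oplus a_{i-1}\qquad(3\leq i\leq7).
\end{align*}
Let $\Lambda^*$ be the set of $\LD$-formulas valid in all these algebras $A^8$.

\begin{lemma}\label{lem.star}
$\Lambda^*$ is a monotone contingency logic with Craig interpolation.
\end{lemma}

\begin{proof}
Clearly $\nabla a=\nabla\neg a$. The axiom $\Delta$M then follows from convexity of $\nabla$, applied to $p\land\neg r\leq p\leq p\vee q$. Convexity is clear in every coordinate except $1$. There, let $a\leq b\leq d$, and let $u$ be an ultrafilter of $A$ containing $(\nabla a)_1$ and $(\nabla d)_1$. The patterns $\{i\leq6\mid a_i\in u\}$ and $\{i\leq6\mid d_i\in u\}$ are among the sets $\{0,j\}$ and $\{1,\dots,6\}\setminus\{j\}$, which form an antichain. So $a,b,d$ have the same pattern, and convexity of the corresponding $f_j$ gives $(\nabla b)_1\in u$.

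Write $[b]_i$ for the tuple with $b$ in coordinate $i$ and $0$ elsewhere, and put $e_i=[1]_i$. Each $e_i$ is the value of a variable-free formula:
$$e_0=\nabla0,\qquad e_2=\nabla e_0\land\neg e_0,\qquad e_{i+1}=\nabla e_i\land\neg e_0\quad(2\leq i\leq6),$$
and $e_1$ is the complement of the join of the others. Moreover,
\begin{align*}
e_2\land\nabla[b]_0&=[b]_2,\\
e_{i+1}\land\nabla[b]_i&=[b]_{i+1}&&(2\leq i\leq6),\\
e_i\land\nabla[b]_1&=[b]_i&&(2\leq i\leq7),\\
e_1\land\nabla(e_0\vee e_j\vee[b]_7)&=[f_jb]_1&&(1\leq j\leq6).
\end{align*}
So formulas can move an entry from any coordinate to any nonzero coordinate, and can apply every operation of $\W$ to it. Regard each variable $p$ as a tuple $(p_0,\dots,p_7)$. By induction, if $\tau$ is a $\W$-term in the coordinates of the variables in $Q$, and $1\leq i\leq7$, then some formula with variables in $Q$ has value $[\tau]_i$ in every $A^8$.

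Let $\phi\to\psi\in\Lambda^*$, with common variables $Q$. The coordinates $\phi_i,\psi_i$ are $\W$-terms, and $\phi_i\leq\psi_i$ holds in $\W$. For $i\geq1$, Lemma~\ref{lem.W} gives an interpolating term $\tau_i$, and we take a formula in $Q$ with value $[\tau_i]_i$. The terms $\phi_0,\psi_0$ are Boolean terms in the coordinates $p_0$ alone. So they have a Boolean interpolant $\tau_0$, and $[\tau_0]_0$ is the conjunction of $e_0$ with the corresponding Boolean formula in $Q$. The disjunction of these eight formulas is an interpolant.
\end{proof}

To exclude a necessity we need some test algebras. For a finite set $M$ and a monotone map $w:\mathcal{P}(M)\to(\C,\preceq)$, let $A(w)$ be $\mathcal{P}(M\times\mathbb{Z})$ with
\begin{gather*}
c=M\times\{0\},\qquad\nx Y=\{(m,n)\mid(m,n+1)\in Y\},\\
gY=M\times\{n_r\mid r\in w(Y^0)\},\quad\text{where }Y^0=\{m\mid(m,0)\in Y\}.
\end{gather*}
At each point of $c$ the value of $Y$ is $w(Y^0)$, so $A(w)\in\W$. For $t\preceq t'$, let $A_{t,t'}$ be the algebra given by $M=\{0,1,2\}$ and
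$$w(Z)=\emptyset\text{ if }1\notin Z,\qquad w(\{1\})=t,\qquad w(\{1,2\})=t',\qquad w(Z)=J\text{ if }0,1\in Z.$$
Let $A_t$ be given by the restriction of this $w$ to subsets of $\{0,1\}$.

\begin{lemma}\label{lem.none}
No formula $\delta(p)$ satisfies the two laws of a necessity in all the algebras $(A_{t,t'})^8$.
\end{lemma}

\begin{proof}
Suppose $\delta$ does. Put $\bar b=e_0\vee e_6\vee[b]_7$, so that $(\nabla\bar b)_1=\gamma b$. Let $\mu b$ be the $\W$-term $(\delta(\bar b))_1$. For $b\leq b'$ in $A_{t,t'}$ we have
\begin{equation}\label{eq.mu}
\mu b\leq\mu b',\qquad\gamma b\leq\neg\mu b,\qquad\gamma b\land\neg\gamma b'\leq\mu b'.
\end{equation}
The first two are immediate. For the third, use $\Delta\bar{b'}=\delta(\bar{b'})\vee\delta(\neg\bar{b'})$ and $\delta(\neg\bar{b'})\leq\delta(\neg\bar b)\leq\Delta\bar b$.

Let $U$ be the set of $t\in\C$ such that $(1,0)\in\mu(\{1\}\times\mathbb{Z})$ in $A_t$. Consider the two maps from $\{0,1,2\}$ to $\{0,1\}$ that fix $0$ and $1$. Inverse images under them give embeddings of $A_t$ (when $2\mapsto0$) and of $A_{t'}$ (when $2\mapsto1$) into $A_{t,t'}$. They send $\{1\}\times\mathbb{Z}$ to $b=\{1\}\times\mathbb{Z}$ and to $b'=\{1,2\}\times\mathbb{Z}$ respectively. Reading~\eqref{eq.mu} at $(1,0)$, we find that
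\begin{itemize}
\item $U$ is upward closed under $\preceq$;
\item $J_{\leq1}\notin U$, by taking $t=t'=J_{\leq1}$;
\item $J_{\leq0}\in U$, by taking $t=J_{<0}$ and $t'=J_{\leq0}$.
\end{itemize}

For each unary term $\tau$ and point $(m,n)$, there is a finite $E\subseteq J$ such that whether $(m,n)\in\tau(\{1\}\times\mathbb{Z})$ in $A_t$ depends only on $t\cap E$. This follows by induction on $\tau$. In the step for $g$, whether $(m,n_r)\in gY$ depends only on whether $(0,0)$ and $(1,0)$ lie in $Y$ and whether $r\in t$.

So membership of $t$ in $U$ depends only on $t\cap E$ for some finite $E$. List $(E\cap[0,1])\cup\{0,1\}$ as $0=r_0<\dots<r_k=1$. The cuts $J_{\leq r_i}$ and $J_{<r_{i+1}}$ agree on $E$, and $J_{<r_{i+1}}\preceq J_{\leq r_{i+1}}$. Hence $J_{\leq r_i}\in U$ implies $J_{\leq r_{i+1}}\in U$. Starting from $J_{\leq0}$ we reach $J_{\leq1}\in U$, a contradiction.
\end{proof}

Lemmas~\ref{lem.star} and~\ref{lem.none} prove Thm.~\ref{thm.counter}. They also show that regularity is needed in Thm.~\ref{thm.def}.

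\begin{corollary}\label{cor.monotone}
There is a monotone modal logic that contains both $\Tn{n}$ and $\Vn{n}$ for some $n$, but in which necessity is not definable.
\end{corollary}

\begin{proof}
Each $(A_{t,t'})^8$ is the powerset algebra of a set $S$. For $s\in S$, let $N(s)$ consist of the sets $X$ such that $s\in\Delta Y$ for all $Y\supseteq X$. Then $N(s)$ is closed under supersets, and by $\Delta$M and $\Delta$Equ, $s\in\Delta X$ iff $X\in N(s)$ or $S\setminus X\in N(s)$. Let $L$ be the modal logic of these neighborhood frames, where $\Box\phi$ holds at $s$ iff the truth set of $\phi$ is in $N(s)$. By Lemma~\ref{lem.none}, necessity is not definable in $L$. But $\nabla e_1\vee\nabla(e_0\vee e_1\vee e_7)=1$, and the $e_i$ are values of variable-free formulas. So $\neg\rho_n(p)\in L$ for large $n$.
\end{proof}

\section{Concluding Discussions}\label{sec.concl}

The table shows which conditions guarantee a definable necessity. Its first row concerns modal logics, and the other two concern contingency logics.
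\[
\begin{array}{|l|c|c|}
\hline
\text{condition}&\text{regular logics}&\text{monotone logics}\\
\hline
\text{some }\Tn{n}\text{ or }\Vn{n}&\text{yes (Thm.~\ref{thm.def})}&\text{no (Cor.~\ref{cor.monotone})}\\
\text{Craig interpolation}&\text{yes (Thm.~\ref{thm.interpolant})}&\text{no (Thm.~\ref{thm.counter})}\\
\text{uniform interpolation}&\text{yes (Thm.~\ref{thm.uniform})}&\text{yes (Thm.~\ref{thm.uniform})}\\
\hline
\end{array}
\]

Fan~\cite{Fan18} asked where Kuhn's function comes from, and traced it to Humberstone's. Our results add that it is forced. In a regular contingency logic, every interpolant for~\eqref{eq.M} agrees with $\lambda$ wherever something is contingent. In a regular modal logic, any definition of necessity can be replaced by a finite part of $\lambda$, corrected at most by the truth value of $p$.

None of the four systems of~\cite{Fan18} that contain $\Delta$M has an interpolant for~\eqref{eq.M}. To see this, take the Kripke frame in which $x$ sees $y,z$ and nothing else is related. Whether $p$ denotes $\{y,z\}$ or $\emptyset$, every $\Delta\theta(p)$ is true everywhere, so $x$ satisfies the same $\LD$-formulas in $p$. If $q$ and $r$ denote $\{y\}$, the antecedent of~\eqref{eq.M} holds at $x$ in the first case, and the consequent fails there in the second. The argument applies to every monotone contingency logic valid on this frame.

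Three questions remain open. We do not know whether the logics $\mathbf{K}+\Tn{n}$, for $n\geq1$, are Kripke complete or decidable. Our logic $\Lambda^*$ does not contain $\Delta$N, and we do not know whether Thm.~\ref{thm.counter} has a witness that does. Finally, we have no counterpart of Thm.~\ref{thm.def} for arbitrary monotone modal logics; by Cor.~\ref{cor.monotone}, it would need different axioms.

\end{document}
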